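\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\begin{document}

\title{A Short Proof of Unique Ergodicity in Load Aggregation\\ under Square-Summable Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A load aggregator steers distributed energy resources by broadcasting a signal, to which they respond at random. Mare\v{c}ek et al.\ state that this loop has a unique, attractive invariant measure when the agents are smooth, Lipschitz and contracting on average, their response probabilities are Dini continuous and bounded away from zero, and the filter and controller are incrementally input-to-state stable (iISS). We show that this statement is false as written, even for a scalar Lipschitz controller. We then prove its whole conclusion, in about one page and from textbook probability, under one added assumption: in open loop, a change of initial state and a geometrically decaying change of input to the filter and controller have a square-summable effect on the response probabilities. The assumption holds for exponentially iISS filters and controllers with linear gains and Lipschitz outputs, and its exponent two cannot be increased.
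\end{abstract}

\section{Introduction}
Load aggregation lets many small loads and generators act as one participant in a power system. The aggregator measures their total output, filters it, and broadcasts a price or an incentive. Each participant would like its long-run average output not to depend on the state in which this loop happened to start. Mare\v{c}ek, Roubal\'ik, Ghosh, Shorten and Wirth \cite{source} call this predictability. Their main result \cite[Theorem 2]{source} asserts that, for suitable agents, every incrementally input-to-state stable (iISS) filter and controller yield a unique, attractive invariant measure.

Their argument aims to show that the whole loop contracts on average. It combines a cascade theorem \cite{angeli}, a converse Lyapunov theorem \cite{jiang}, and an equivalence between stability and contraction \cite[Theorem 15]{tran}, and then invokes the ergodic theorems of \cite{bdeg,elton}. The equivalence, however, concerns \emph{exponential} incremental stability, whereas iISS prescribes no rate.

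First, we show that this gap cannot be closed. The statement is false as written, and it remains false for Lipschitz controllers (Theorem~\ref{thm:neg}). Any proof therefore needs a further hypothesis.

Our main result (Theorem~\ref{thm:main}) obtains the full conclusion from one such hypothesis, a deterministic open-loop property that we call forgetting in $\ell^2$. It holds in the exponential case with linear gains and Lipschitz outputs (Corollary~\ref{cor}), and it cannot be weakened to $\ell^\alpha$ for any $\alpha>2$. The proof never shows that the loop contracts. It rests on three observations:
\begin{itemize}
\item[(a)] two copies of the loop that are fed the same choices of the agents approach each other;
\item[(b)] the null sets of the law of these choices do not depend on the initial state;
\item[(c)] consequently, the choices obey a zero--one law.
\end{itemize}
None of the five results cited above is used, and no theorem on iterated function systems or couplings takes their place.

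\section{Related Work}
The closed-loop model is due to Fioravanti et al.\ \cite{fioravanti}, who treat stable linear filters and controllers by reduction to Barnsley et al.\ \cite{bdeg}. Kungurtsev et al.\ \cite{kungurtsev} consider non-linear components under other contraction conditions.

For systems that contract on average, there are coupling proofs, such as that of Kapica and \'Sl\k{e}czka \cite{kapica} for H\"older probabilities. Closer to us is the method of Elton \cite{elton}, to whom observations (a) and (b) are due in that setting. Oliveira and Souza \cite{oliveira} recently used it to obtain uniqueness and time averages without \cite{bdeg}. They assume that the whole system contracts on average, and deduce attractivity from the generalised-coupling theorem of Kulik and Scheutzow \cite{kulik}.

Square summability comes from the work of Johansson and \"Oberg on $g$-measures \cite{jo03,jo08}; see Werner \cite{werner} for contractive Markov systems. Our martingale argument for (b) proves a special case of the Kabanov--Liptser--Shiryaev criterion for absolute continuity, which was brought to $g$-measures in \cite{jop}. Observation (c) is a version of the local stationary zero--two law of Tong and van Handel \cite[Theorem 2.2]{tong}; see also \cite{ggt}. Because our laws are equivalent, and not only non-singular, it takes a few lines and needs no product chain. Our contribution is to shorten these arguments and to apply them directly to the feedback loop.

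The counterexamples build on Bramson and Kalikow \cite{bk} and on Berger, Hoffman and Sidoravicius \cite{bhs}. The device of coding such examples by affine contractions is taken from Stenflo \cite{stenflo}.

\section{Notation, Preliminaries and the Model}\label{sec:model}
A function $\gamma:\R^+\to\R^+$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. A continuous function $\beta(s,k)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$, and non-increasing with limit zero in $k$.

\begin{dfn}[iISS, as in \cite{source}]\label{df:iss}
Let $F:\R^n\times\R^d\to\R^n$ be continuous. The system $x(k+1)=F(x(k),u(k))$ is iISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all initial states $z,z'$, inputs $u,u'$ and times $k$,
\begin{equation}\label{eq:iss}
\|x(k,z,u)-x(k,z',u')\|\le\beta(\|z-z'\|,k)+\gamma(\|u-u'\|_\infty).
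\end{equation}
\end{dfn}

There are $N$ agents. The state $x_i$ of agent $i$ lies in a closed subset of $\R^{n_i}$, and the agent has finitely many transition maps $\mathcal W_{ij}$ and real-valued output maps $\mathcal H_{il}$. On receiving the signal $\pi(k)\in\Pi\subseteq\R$, it chooses $j$ with probability $p_{ij}(\pi(k))$ and $l$ with probability $p'_{il}(\pi(k))$. Given the past, all these choices are independent. The loop is
\begin{align*}
x_i(k+1)&=\mathcal W_{ij}(x_i(k)), & y_i(k)&=\mathcal H_{il}(x_i(k)),\qquad y(k)=\textstyle\sum_i y_i(k),\\
x_f(k+1)&=\mathcal W_f(x_f(k),y(k)), & \hat y(k)&=\mathcal H_f(x_f(k),y(k)),\\
x_c(k+1)&=\mathcal W_c(x_c(k),\hat y(k)), & \pi(k)&=\mathcal H_c(x_c(k),\hat y(k)).
\end{align*}
The second line is the filter and the third is the controller, whose fixed reference value we suppress. As in the proof in \cite{source}, the map $\mathcal H_f$ is globally Lipschitz. We read the phrase ``compatible with the feedback structure'' of \cite{source} to mean that there is no algebraic loop: $\pi(k)$ is a continuous function of $(x_f(k),x_c(k))$.

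\section{The Closed Loop as an Iterated Function System}
Let $x_a=(x_1,\dots,x_N)$, and let $\X$ be the space of states $x=(x_a,x_f,x_c)$. Collect the choices of all agents at one time in an index $m$ from a finite set $\M$. This index moves the agents by a map $F_{a,m}$ and the whole state by a map $F_m$. Its probability $q_m(\pi)$ is the product of the individual probabilities. We write $q=(q_m)_{m\in\M}$, and $q_m(x)$ for the value at the signal determined by $x$.

Let $\omega=(\omega_0,\omega_1,\dots)\in\M^\N$ be the sequence of choices and $\theta$ the left shift. Put
\[
X^x_k(\omega)=F_{\omega_{k-1}}\circ\dots\circ F_{\omega_0}(x).
\]
The loop started at $x$ gives $\omega$ the law $P_x$ defined by $P_x(\omega_k=m\mid\omega_0,\dots,\omega_{k-1})=q_m(X_k^x)$. We write $E_x$ for the corresponding expectation.

\subsection{The Objective}
We seek an invariant probability measure $\mu$ that is \emph{attractive}: the law of $x(k)$ converges weakly to $\mu$ from every initial law. Such a measure is necessarily the only invariant one. We also seek \emph{predictability}: for every $x$ and every $f:\X\times\M\to\R$ that is Lipschitz in its first argument,
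\begin{equation}\label{eq:avg}
\frac1K\sum_{k<K}f(X_k^x,\omega_k)\longrightarrow\int\sum_m q_m(z)f(z,m)\,\mu(dz)\qquad P_x\text{-a.s.}
\end{equation}
The assumptions of \cite[Theorem 2]{source} on the agents are as follows.
\begin{itemize}
\item[(i)] The maps $\mathcal W_{ij}$ and $\mathcal H_{il}$ are globally Lipschitz.
\item[(ii)] The functions $p_{ij}$ and $p'_{il}$ are Dini continuous, i.e., they have a modulus of continuity $\psi$ with $\int_0^1\psi(t)\,dt/t<\infty$.
\item[(iii)] These functions are bounded below by a positive constant.
\item[(iv)] There is $c\in(0,1)$ such that, for all $x_a,x_a'$ and all $\pi\in\Pi$,
\[
\sum_m q_m(\pi)\|F_{a,m}(x_a)-F_{a,m}(x_a')\|\le c\,\|x_a-x_a'\|.
\]
\end{itemize}
By (i), the averages of each output $y_i$ are a case of \eqref{eq:avg}. In \cite{source}, the maps in (i) are also continuously differentiable. We do not need this, and our counterexamples satisfy it.

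\subsection{A Negative Result}
The rate that is missing from (i)--(iv) and iISS can be expressed as follows.

\begin{dfn}\label{df:forget}
The filter and controller \emph{forget in $\ell^\alpha$} if the following holds. Whenever they are run in series, in open loop, from any two initial states and with inputs satisfying $y(k)-y'(k)=O(\rho^k)$ for some $\rho<1$, the resulting signals satisfy
\[
\sum_k\|q(\pi(k))-q(\pi'(k))\|^\alpha<\infty .
\]
\end{dfn}

\begin{thm}\label{thm:neg}
There are loops that satisfy (i)--(iv), have an iISS filter and an iISS controller with linear output maps, and have more than one invariant probability measure. One can require either of the following in addition:
\begin{itemize}
\item[(a)] the filter and controller forget in $\ell^\alpha$, for any prescribed $\alpha>2$;
\item[(b)] $\hat y=y$, and the controller has a scalar state and a globally Lipschitz map $\mathcal W_c$.
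\end{itemize}
\end{thm}

\begin{proof}
Part (b) is proved from scratch in the Appendix. For (a), we use the following result \cite[Theorem 1 and the construction in Section 2]{bhs}. For each $\alpha>2$, there are $\varepsilon>0$ and $g:(\{0,1\}^2)^\N\to[\varepsilon,1-\varepsilon]$ with two properties.
\begin{itemize}
\item The largest difference $v_n$ between values of $g$ at sequences with the same first $n$ terms satisfies $\sum_n v_n^\alpha<\infty$.
\item There are two distinct stationary laws for $(\xi_k,\eta_k)_{k\in\mathbb Z}$ under which, given the past, $\xi_k$ and $\eta_k$ are independent, $\eta_k$ is a fair bit, and $\xi_k=1$ with probability $g((\xi_{k-j},\eta_{k-j})_{j\ge1})$.
\end{itemize}
Our pair $(\xi_k,\eta_k)$ is the pair $(x_k,y_{k+1})$ of \cite{bhs}, with signs written as bits.

Take two agents whose transition maps are zero and whose output maps are constant. The first outputs $2\xi_k$, where $\xi_k=1$ with probability $\pi(k)$ clipped to $[\varepsilon,1-\varepsilon]$. The second outputs $4\eta_k$ for a fair bit $\eta_k$. Then (i)--(iv) hold. The number $\sum_{j\ge1}7^{-j}y(k-j)$ has digits in $\{0,2,4,6\}$ and encodes the past, so $g$ defines a continuous function $G$ on a Cantor set in $[0,1]$. Extend $G$ affinely across the gaps and by constants outside $[0,1]$, and set
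\[
x_f(k+1)=\hat y(k)=\frac{x_f(k)+y(k)}7,\qquad x_c(k+1)=G(\hat y(k)),\qquad \pi(k)=x_c(k).
\]
The filter is linear and stable. The controller is iISS because $G$ is uniformly continuous. Under either stationary law, $x_f(k)=\sum_{j\ge1}7^{-j}y(k-j)$ and $x_c(k)=G(x_f(k))$ give a stationary run of the loop. As $x_f(0)$ encodes the past, the two invariant measures differ.

Finally, $G$ oscillates by at most $v_n$ on each interval of the $n$th stage of the Cantor construction. Between these intervals, the gaps have length at least $7^{-n}$ and $G$ has slope at most $7^n$ in absolute value. Hence $|s-s'|\le49^{-n}$ implies $|G(s)-G(s')|\le v_n+7^{-n}$. The filter preserves geometric decay of differences, so in Definition~\ref{df:forget} this bound applies at all large times $k$ with $n=\lfloor\kappa k\rfloor$, for some $\kappa>0$. This gives forgetting in $\ell^\alpha$.
\end{proof}

\section{The Main Result}
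We need two elementary consequences of iISS. The first is the familiar fact that converging inputs give converging states.

\begin{lem}\label{lem}
Consider an iISS system.
\begin{itemize}
\item[(a)] If two solutions have inputs with $u(k)-u'(k)\to0$, then $S=\sup_k\|x(k)-x'(k)\|$ is finite and, with $n=\lfloor k/2\rfloor$,
\begin{equation}\label{eq:half}
\|x(k)-x'(k)\|\le\beta(S,n)+\gamma\Big(\sup_{j\ge n}\|u(j)-u'(j)\|\Big)\longrightarrow0 .
\end{equation}
\item[(b)] If $x(0)$ is fixed and the input is random with $\sup_k\E\|u(k)\|<\infty$, then $\sup_k\E\|x(k)\|<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), apply \eqref{eq:iss} from time $0$ and then from time $n$. For (b), cut the segments from $z$ to $0$ and from $(u(j))_{j<n}$ to $0$ into pieces of length at most one, and apply \eqref{eq:iss} to each piece:
\[
\|x(n,z,u)-x(n,0,0)\|\le(1+\|z\|)\,\beta(1,n)+\Big(1+\sum_{j<n}\|u(j)\|\Big)\gamma(1).
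\]
Thus each $\E\|x(k)\|$ is finite. Fixing $n\ge1$ with $\beta(1,n)\le\frac12$, we get $\E\|x(k+n)\|\le\frac12\E\|x(k)\|+C$, with $C$ independent of $k$.
\end{proof}

\begin{thm}\label{thm:main}
Consider the loop of Section~\ref{sec:model}, with agents satisfying (i)--(iv) and with an iISS filter and controller. It has an invariant probability measure $\mu$. If the filter and controller also forget in $\ell^2$, then $\mu$ is unique and attractive, and \eqref{eq:avg} holds from every initial state.
\end{thm}

Besides basic measure theory, the proof uses only martingale convergence and Birkhoff's theorem; see \cite{durrett}.

\begin{proof}
\emph{Step 1: Existence.} Start the loop at a fixed state, with agent component $a$. By (iv),
\[
\E\|x_a(k+1)-a\|\le c\,\E\|x_a(k)-a\|+\max_m\|F_{a,m}(a)-a\|.
\]
So $x_a(k)$ and $y(k)$ have bounded first moments. By Lemma~\ref{lem}(b), the same is true of $x_f(k)$, hence of $\hat y(k)$, and hence of $x_c(k)$. The Ces\`aro averages of the laws of $x(k)$ are therefore tight, and have a weak limit point $\mu$ with finite first moment. Since $F_m$ and $q_m$ are continuous, $\mu$ is invariant (the Krylov--Bogolyubov argument).

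\emph{Step 2: All $P_x$ have the same null sets.} Fix $x,x'$, and let $d_k$ be the distance between the agent components of $X_k^x$ and $X_k^{x'}$. As (iv) holds for every signal, $E_xd_k\le c^kd_0$. For $c<\rho<1$, the sum $\sum_k\rho^{-k}d_k$ thus has finite mean. So, $P_x$-almost surely, $d_k$ and the difference of the two aggregate outputs are $O(\rho^k)$. Lemma~\ref{lem}(a), applied to the filter and then to the controller, gives
\begin{equation}\label{eq:merge}
\|X_k^x-X_k^{x'}\|\to0\qquad P_x\text{-a.s.}
\end{equation}
Forgetting in $\ell^2$ and (iii) give
\begin{equation}\label{eq:chi}
\sum_k\chi_k<\infty\quad P_x\text{-a.s.},\qquad\text{where }\chi_k=\sum_m\frac{\big(q_m(X_k^x)-q_m(X_k^{x'})\big)^2}{q_m(X_k^{x'})}.
\end{equation}
The likelihood ratio of the first $n$ choices is $L_n=\prod_{k<n}q_{\omega_k}(X_k^x)/q_{\omega_k}(X_k^{x'})$. Under $P_x$, its $k$th factor has conditional mean $\sum_m q_m(X_k^x)^2/q_m(X_k^{x'})=1+\chi_k$. Hence $L_n/\prod_{k<n}(1+\chi_k)$ is a non-negative martingale, and so it converges. By \eqref{eq:chi}, $L^*=\sup_nL_n$ is finite $P_x$-a.s. The inequality $P_x(A\cap\{L^*\le C\})\le CP_{x'}(A)$ holds for events $A$ that depend on finitely many choices, and so for all $A$ by the monotone class theorem. Letting $C\to\infty$ shows that $P_x\ll P_{x'}$.

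\emph{Step 3: A zero--one law.} From now on, let $(X_0,\omega)$ have the law $\Prob=\mu(dx)P_x(d\omega)$, with expectation $\E$, and put $X_k=X_k^{X_0}$. The sequence $(X_k,\theta^k\omega)$ is stationary. By Step 2, the law $P=\int P_x\,\mu(dx)$ of $\omega$ is equivalent to every $P_x$. Let $\mathcal T_n$ be the $\sigma$-algebra generated by $\omega_n,\omega_{n+1},\dots$.

Take $A\in\bigcap_n\mathcal T_n$ with $P(A)>0$. Write $A=\theta^{-n}A_n$, so that $P(A_n)=P(A)$. Since $P\ll P_x$, sets of small $P_x$-measure have small $P$-measure, and therefore $h(x)=\inf_nP_x(A_n)$ is positive for every $x$. By the Markov property and martingale convergence,
\[
h(X_n)\le P_{X_n}(A_n)=\Prob(A\mid X_0,\omega_0,\dots,\omega_{n-1})\longrightarrow\one_A\qquad\text{a.s.}
\]
Thus $h(X_n)\to0$ a.s.\ outside $A$. Each $X_n$ has law $\mu$, so Fatou's lemma gives $1-P(A)\le\mu(h<\varepsilon)$ for every $\varepsilon>0$. Hence $P(A)=1$. By backward martingale convergence, it follows that
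\begin{equation}\label{eq:tail}
\E[Z\mid\mathcal T_n]\to\E Z\quad\text{in }L^1,\qquad\text{for every integrable }Z.
\end{equation}

\emph{Step 4: Conclusion.} Fix $x$. For $k\ge n$, let $Y_{n,k}=X^x_{k-n}(\theta^n\omega)$ be the state obtained by restarting from $x$ at time $n$ and keeping the choices. It is $\mathcal T_n$-measurable. By \eqref{eq:merge} and stationarity, for each $n$,
\begin{equation}\label{eq:restart}
\|Y_{n,k}-X_k\|\to0\quad\text{as }k\to\infty,\qquad\Prob\text{-a.s.}
\end{equation}
Let $\varphi=dP_x/dP$, and let $f:\X\to\R$ be bounded and Lipschitz. For fixed $n$ and $k\to\infty$, dominated convergence and \eqref{eq:restart} give
\begin{align*}
E_xf(X_k^x)-\int f\,d\mu&=\E[\varphi f(Y_{0,k})]-\E f(X_k)\\
&=\E[(\varphi-1)f(Y_{n,k})]+o(1)
=\E\big[(\E[\varphi\mid\mathcal T_n]-1)f(Y_{n,k})\big]+o(1).
\end{align*}
By \eqref{eq:tail}, the last expectation tends to zero as $n\to\infty$, uniformly in $k$. So $E_xf(X_k^x)\to\int f\,d\mu$. Integrating over $x$ against any initial law shows that $\mu$ is attractive, and hence unique.

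Now let $f$ be as in \eqref{eq:avg}; it is integrable by Step 1. By Birkhoff's theorem, the averages of $f(X_k,\omega_k)$ converge a.s.\ to a limit $Z$ whose mean is the right-hand side of \eqref{eq:avg}. By \eqref{eq:restart}, replacing $X_k$ with $Y_{n,k}$ does not change the limit. Thus $Z=\E[Z\mid\mathcal T_n]$ for every $n$, and $Z$ is constant by \eqref{eq:tail}. The case $n=0$, together with $P_x\ll P$, gives \eqref{eq:avg}.
\end{proof}

The added hypothesis can be checked from the functions $\beta$ and $\gamma$.

\begin{cor}\label{cor}
Assume (i)--(iv). Let $\mathcal H_c$ be globally Lipschitz, and let the filter and controller be iISS with $\gamma(s)=O(s)$ as $s\to0$. All conclusions of Theorem~\ref{thm:main} hold in either of these cases:
\begin{itemize}
\item[(a)] for both systems and each $s$, $\beta(s,k)$ decays geometrically in $k$;
\item[(b)] for both systems and each $s$, $\sum_k\beta(s,k)^2<\infty$, and the probability functions are Lipschitz.
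\end{itemize}
\end{cor}

\begin{proof}
In case (a), by \eqref{eq:half}, geometric decay of differences passes through the filter and then through the controller. So $|\pi(k)-\pi'(k)|\le C\rho^k$ for some $\rho<1$, and Dini's condition gives $\sum_k\psi(C\rho^k)<\infty$. The differences of $q$ are then summable, hence square-summable. In case (b), the property of being bounded by a non-increasing $\ell^2$ sequence passes through both systems in the same way, and $q$ is Lipschitz.
\end{proof}

Case (a) includes all stable linear filters and controllers. Case (b) allows polynomial rates.

Forgetting was used only to obtain \eqref{eq:chi}. Suppose instead that the whole loop contracts on average and that $q_m(x)$ is Dini continuous in $x$, which is the situation the argument of \cite{source} seeks to reach. Then the opening of Step 2 applies to the whole state and gives \eqref{eq:chi} directly, so the proof covers that situation too.

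\section{Conclusions and Further Work}
Under the assumptions of \cite{source} on the agents, iISS of the filter and controller guarantees an invariant measure, but not its uniqueness. Forgetting in $\ell^2$ restores uniqueness, attractivity and predictability, and forgetting in $\ell^\alpha$ with $\alpha>2$ does not. We do not claim that the condition is necessary for each individual loop.

The proof gives no speed of convergence. It would be useful to derive one from $\beta$ and $\gamma$, and to verify Definition~\ref{df:forget} for filters that model alternating-current losses.

\begin{thebibliography}{99}
\bibitem{source} J. Mare\v{c}ek, M. Roubal\'ik, R. Ghosh, R. N. Shorten, and F. R. Wirth, ``Predictability and fairness in load aggregation and operations of virtual power plants,'' \emph{Automatica}, vol. 147, 110743, 2023. Our statements about this paper refer to the version arXiv:2110.03001 of October 2021.
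\bibitem{angeli} D. Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 410--421, 2002.
\bibitem{jiang} Z.-P. Jiang and Y. Wang, ``A converse Lyapunov theorem for discrete-time systems with disturbances,'' \emph{Systems Control Lett.}, vol. 45, pp. 49--58, 2002.
\bibitem{tran} D. N. Tran, B. S. R\"uffer, and C. M. Kellett, ``Convergence properties for discrete-time nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, pp. 3415--3422, 2019; arXiv:1612.05327.
\bibitem{bdeg} M. F. Barnsley, S. G. Demko, J. H. Elton, and J. S. Geronimo, ``Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 24, pp. 367--394, 1988.
\bibitem{elton} J. H. Elton, ``An ergodic theorem for iterated maps,'' \emph{Ergodic Theory Dynam. Systems}, vol. 7, pp. 481--488, 1987.
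\bibitem{fioravanti} A. R. Fioravanti, J. Mare\v{c}ek, R. N. Shorten, M. Souza, and F. R. Wirth, ``On the ergodic control of ensembles,'' \emph{Automatica}, vol. 108, 108483, 2019.
\bibitem{kungurtsev} V. Kungurtsev, J. Mare\v{c}ek, R. Ghosh, and R. N. Shorten, ``On the ergodic control of ensembles in the presence of non-linear filters,'' arXiv:2112.06767.
\bibitem{kapica} R. Kapica and M. \'Sl\k{e}czka, ``Random iteration with place dependent probabilities,'' arXiv:1107.0707.
\bibitem{oliveira} E. R. Oliveira and R. R. Souza, ``Elton's ergodic theorem for iterated function systems with place-dependent measures,'' arXiv:2612.15278, 2026.
\bibitem{kulik} A. Kulik and M. Scheutzow, ``Generalized couplings and convergence of transition probabilities,'' arXiv:1512.06359.
\bibitem{jo03} A. Johansson and A. \"Oberg, ``Square summability of variations of $g$-functions and uniqueness of $g$-measures,'' \emph{Math. Res. Lett.}, vol. 10, pp. 587--601, 2003.
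\bibitem{jo08} A. Johansson and A. \"Oberg, ``Square summability of variations and convergence of the transfer operator,'' arXiv:math/0612131.
\bibitem{werner} I. Werner, ``Contractive Markov systems II,'' arXiv:math/0503633.
\bibitem{jop} A. Johansson, A. \"Oberg, and M. Pollicott, ``Countable state shifts and uniqueness of $g$-measures,'' \emph{Amer. J. Math.}, vol. 129, 2007; arXiv:math/0509109.
\bibitem{tong} X. T. Tong and R. van Handel, ``Conditional ergodicity in infinite dimension,'' \emph{Ann. Probab.}, vol. 42, pp. 2243--2313, 2014.
\bibitem{ggt} C. Gallesco, S. Gallo, and D. Y. Takahashi, ``Dynamic uniqueness for stochastic chains with unbounded memory,'' \emph{Stochastic Process. Appl.}, vol. 128, 2018.
\bibitem{bk} M. Bramson and S. Kalikow, ``Nonuniqueness in $g$-functions,'' \emph{Israel J. Math.}, vol. 84, pp. 153--160, 1993.
\bibitem{bhs} N. Berger, C. Hoffman, and V. Sidoravicius, ``Non-uniqueness for specifications in $\ell^{2+\epsilon}$,'' \emph{Ergodic Theory Dynam. Systems}, vol. 38, 2018; arXiv:math/0312344.
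\bibitem{stenflo} \"O. Stenflo, ``A note on a theorem of Karlin,'' \emph{Statist. Probab. Lett.}, vol. 54, pp. 183--187, 2001.
\bibitem{durrett} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.
\end{thebibliography}

\appendix[A Counterexample with a Lipschitz Controller]
We prove Theorem~\ref{thm:neg}(b); nothing here is needed for Theorem~\ref{thm:main}. Keep the two agents with outputs $2\xi_k$ and $4\eta_k$, with a new probability function $p$ for $\xi_k=1$. Let $\mathcal W_f=0$ and $\hat y=y$, so that the controller sees both bits. As in \cite{bhs}, the fair bits select a level, and each level tends to copy the sign of the level above. We build a machine that does this with counters, and then store its state in one real number.

\subsection{A Machine with Two Phases}
Fix a large even integer $n_0$. For $j\ge0$, put $n_j=10^jn_0$, $B_j=2^{n_j}$ and $b_j=B_j^{-1/100}\le\frac14$. The state consists of a run length $R\in\{0,1,\dots,\infty\}$ and, for each $j$, a timer $t_j\in\{0,\dots,B_j^2\}$ and an integer counter $c_j$. We require $|c_j|+t_j\le2B_j^2$, and $c_j=0$ if $t_j=0$. On reading $(\xi,\eta)$, the machine makes the updates
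\[
(t_j,c_j)\mapsto
\begin{cases}
(B_j^2,0)&\text{if }R\ge n_j\text{ (a reset)},\\
\big(t_j-1,\;c_j+(2\xi-1)\one_{R=j+1}\big)&\text{if }R<n_j\text{ and }t_j\ge2,\\
(0,0)&\text{otherwise}.
\end{cases}
\]
It then replaces $R$ by $R+1$ if $\eta=1$, and by $0$ if $\eta=0$. In each state, the probability of $\xi=1$ is $p=\frac12+b_R\operatorname{sign}(c_R)$, with $p=\frac12$ if $R=\infty$.

Take independent fair bits $\eta_i$ and uniform variables $U_i\in[0,1]$, for $i\in\mathbb Z$. Let $R(k)$ be the number of consecutive ones in $\eta$ immediately before time $k$, and let $\xi_k=1$ exactly when $U_k<p$. Start with $t_j=c_j=B_j^2$ for all $j$. We claim that
\begin{equation}\label{eq:phase}
\Prob(c_j(k)\le0)\le B_j^{-1/3}\qquad\text{for all }j,k.
\end{equation}
We use induction on $k$, the case $k=0$ being clear. Fix $j$, and write $B=B_j$, $I=\{i\ge0:k-B^2\le i<k\}$, and
\[
Z_i=\one_{R(i)=j+1}\big(2\cdot\one_{U_i<1/2+b_{j+1}}-1\big).
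\]
Consider four events.
\begin{enumerate}
\item $k\ge B^2$, and level $j$ has no reset in $I$. This has probability at most $(1-1/B)^{\lfloor B^2/n_j\rfloor}$.
\item Level $j$ has a reset at one of the last $\sqrt B$ times before $k$. This has probability at most $B^{-1/2}$.
\item $c_{j+1}(i)\le0$ for some $i\in I$. By induction, this has probability at most $B^2B^{-10/3}$.
\item $\sum_{i=k-s}^{k-1}Z_i\le0$ for some $s$ with $\sqrt B\le s\le B^2$. The $Z_i$ lie in $[-1,1]$, have mean $2^{-j-1}B^{-1/10}$, and are independent within each residue class modulo $j+2$. By Hoeffding's inequality on each class, this event has probability at most
\[
B^2(j+2)\exp\big(-\lfloor\sqrt B/(j+2)\rfloor\,2^{-2j-3}B^{-1/5}\big).
\]
\end{enumerate}
Suppose that none of them occurs. If there is no reset in $I$, then $k<B^2$ and $c_j(k)\ge B^2-k>0$. Otherwise, $c_j(k)$ is one of the sums in the fourth event, and is again positive. Since $2^j\le n_j=\log_2B$, the first and fourth bounds decay faster than any power of $B$, uniformly in $j$. For large $n_0$, the four bounds therefore add up to at most $B^{-1/3}$. This proves \eqref{eq:phase}. By symmetry, starting from $c_j=-B_j^2$ gives $\Prob(c_j(k)\ge0)\le B_j^{-1/3}$.

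\subsection{A Scalar Realisation}
List the integers
\[
(n_j-R)_+^2,\qquad t_j^2,\qquad t_jc_j,
\]
level by level for $j=0,1,\dots$, as $w_1,w_2,\dots$. They determine the state, and $|w_i|\le M_i$, where $M_i=B_j^4$ for an entry of level $j$. Suppose that two states first differ in entry $i$, by $D\ge1$. After both read the same pair of bits, the earlier entries still agree, and entry $i$ differs by at most $D-1$. Indeed, that entry either becomes the same in both states, or undergoes $a^2\mapsto(a-1)_+^2$, or has its difference multiplied by $(t_j-1)/t_j$.

Encode the state as $z=\sum_i\epsilon_iw_i$, where $\epsilon_i=\prod_{h\le i}(10M_h)^{-1}$. The entries after the $i$th contribute at most $\epsilon_i/9$ in absolute value. The two codes are thus at least $(D-\frac29)\epsilon_i$ apart before the update, and at most $(D-\frac79)\epsilon_i$ apart after it. So the coding is injective, and each of the four updates strictly decreases distances on the compact set $\Gamma\subset\R$ of codes.

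If entry $i$ belongs to level $j$, the two codes are at least $\epsilon_i/2\ge B_j^{-17}/2$ apart. Their values of $p$ differ by at most $2b_j$, because they are equal unless both run lengths are at least $j$. Hence $p$ is H\"older continuous on $\Gamma$. Extend it to a H\"older function $\R\to[\frac14,\frac34]$, and set $\pi=x_c=z$. Then (i)--(iv) hold.

Extend each update affinely across the gaps of $\Gamma$ and by constants outside its convex hull. Interpolate in the same way between the inputs $\hat y=0,2,4,6$. This gives a bounded map $\mathcal W_c:\R^2\to\R$, with a global Lipschitz constant $L$, that strictly decreases distances in its first argument. Put
\[
\phi(t)=\sup\{|\mathcal W_c(z,u)-\mathcal W_c(z',u)|:\ |z-z'|\le t,\ u\in\R\}.
\]
This function is bounded, non-decreasing and subadditive, and $\phi(t)<t$ for $t>0$ by compactness. It is therefore continuous, its iterates $\phi^k$ decrease to zero, and $\mathrm{id}-\phi$ is an increasing bijection of $\R^+$. Let $\gamma(s)=(\mathrm{id}-\phi)^{-1}(Ls)$. If two inputs differ by at most $s$, the distance between the solutions satisfies $e_{k+1}\le\phi(e_k)+Ls$. By subadditivity and induction, $e_k\le\phi^k(e_0)+\gamma(s)$. So the controller is iISS.

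Finally, $\{c_0>0\}$ and $\{c_0<0\}$ are disjoint closed subsets of $\Gamma$. Take weak limit points of the Ces\`aro averages of the laws from the two initial conditions above. They are invariant. By \eqref{eq:phase} and its mirror image, one gives mass more than $\frac12$ to the first set, and the other gives mass more than $\frac12$ to the second. They are therefore distinct. \hfill$\square$

\end{document}
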